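# How heterogeneous coupling can make delay-coupled clocks synchronize faster than their first-order loop-filters

Claude

*Autonomous unpublished manuscript*

**Abstract.** A phase-locked loop with a first-order loop-filter of cut-off frequency $\omega_c$ approaches a reference at a rate of at most $\omega_c/2$, whatever its gain. We ask whether clock networks obey the same limit. We study the linear stability of phase-locked states with attractive links, a common first-order filter and no feedback-delays, in networks where the signal of some clock reaches all others. The limit persists if some clock lies on no directed cycle, if all transmission-delays vanish, or if gains and delays are both homogeneous. If the delays are positive and every clock lies on a directed cycle, suitable gains of order $1/\omega_c$ keep the decay rate bounded away from zero as $\omega_c\to0$. For reciprocal networks with link weights bounded below and delays comparable to $\tau$, we obtain at every cut-off frequency a rate of at least a constant times $\mu/\tau$. Here $\mu$ is the spectral gap, and the constant does not depend on the network size. For symmetric delays and a small gap, this is within a constant factor of the best rate attainable without any filter.

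## I. Introduction

Spatially distributed electronic systems can obtain a common time base by coupling phase-locked loops (PLLs) to each other instead of to a master clock [1,2]. Each PLL contains a low-pass filter that suppresses unwanted output of its phase detector. A narrow filter makes the clock inert, and is therefore expected to slow the recovery of the network from perturbations [2,3].

Punetha and Wetzel [3] showed that differences between such clocks can be useful. For two clocks with equal filters, they found numerically that perturbations decay fastest at an intermediate difference of the coupling strengths. The optimum lies neither at identical coupling nor at entrainment, where one clock only follows the other. This raises two questions. How large can the advantage over both extremes be, and which networks can profit from it?

We show that the advantage is unbounded. With a common delay, both extremes are subject to the limit $\omega_c/2$. Heterogeneous mutual coupling can instead give a rate that is set by the transmission-delays. In the setting of Secs. II and III, we determine exactly which topologies allow this as $\omega_c\to0$.

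Stability criteria for identical inertial oscillators with delay are given in [4,5], and sufficient gain bounds for damped nonidentical agents in [6]. Heterogeneous damping can improve decay rates in networks without delay [7], and a general account of such effects is given in [8]. Numerical optimization of delay-coupled phase-amplitude oscillators also favors heterogeneous networks [9]. Here all clocks have the same damping, and we let it tend to zero.

It is classical that a delayed force can stabilize a single undamped oscillator [10]. Undamped agents can also reach consensus if each combines current and delayed relative positions, which in effect estimates a derivative [11]. Our clocks only compare their own present phase with one delayed copy of each neighbor's phase. To our knowledge, neither the topological criterion nor the size-independent estimate below was known for this coupling. Our constructions add clocks on successively slower time scales, an idea that goes back to the diagonal stabilization of matrices by Fisher and Fuller [12].

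Section II describes the model and Sec. III defines the decay rate. Section IV presents the results, starting with two clocks and proceeding to large networks. Section V discusses their scope. The proofs are in the appendices.

## II. Delay-coupled clocks with a common loop-filter

We use the phase model of [3] without feedback-delays,

$$
\dot\phi_k(t)=\omega_k+\frac{K_k}{n_k}\sum_{l=1}^N c_{kl}\int_0^\infty du\,p(u)\,h[\phi_l(t-u-\tau_{kl})-\phi_k(t-u)] . \tag{1}
$$

There are $N\ge2$ clocks with intrinsic frequencies $\omega_k$ and coupling strengths $K_k>0$. We set $c_{kl}=1$ if clock $k$ receives the signal of clock $l\ne k$, with delay $\tau_{kl}\ge0$, and $c_{kl}=0$ otherwise. Every clock has $n_k=\sum_l c_{kl}\ge1$ inputs. We assume throughout that the signal of some clock reaches all others, directly or through intermediate clocks.

Unless stated otherwise, all clocks have the first-order filter $p(u)=\omega_ce^{-\omega_cu}$. Equation (1) is then treated as a second-order delay differential equation [3].

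## III. Phase-locked states and their decay rate

We fix a state $\phi_k=\Omega t+\beta_k$ whose links are *attractive*, meaning that $h'_{kl}=h'(\beta_l-\beta_k-\Omega\tau_{kl})>0$ whenever $c_{kl}=1$. The gains and link weights are

$$
\alpha_k=\frac{K_k}{n_k}\sum_l c_{kl}h'_{kl},\qquad w_{kl}=\frac{c_{kl}h'_{kl}}{\sum_j c_{kj}h'_{kj}} .
$$

When $K_k$ is tuned, we adjust $\omega_k$ so that the state is unchanged. The gains can then take any positive values while the weights stay fixed. No adjustment is needed if $h$ vanishes at the operating points, as for the in-phase state with $h=\cos$ and $\Omega\tau_{kl}\equiv\pi/2 \pmod{2\pi}$.

Perturbations proportional to $e^{\lambda t}$ satisfy $\chi(\lambda)=\det T(\lambda)=0$, where

$$
T(\lambda)=(\lambda^2+\omega_c\lambda)M+I-W(\lambda). \tag{2}
$$

Here $W(\lambda)_{kl}=w_{kl}e^{-\lambda\tau_{kl}}$, and $M$ is diagonal with the *masses* $m_k=1/(\omega_c\alpha_k)$. A common phase shift gives a root at $\lambda=0$. The decay rate and its optimum are

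$$
\rho=-\sup\{\operatorname{Re}\lambda:\ \chi(\lambda)/\lambda=0\},\qquad \rho^*(\omega_c)=\sup_{\alpha_1,\dots,\alpha_N>0}\rho .
$$

Only the one trivial root is removed, so oscillations of the common frequency must also decay.

At fixed masses, Eq. (2) makes sense at $\omega_c=0$, which we call the *undamped limit*. In any right half-plane, the roots are bounded locally uniformly in the parameters, and by Rouché's theorem they move continuously. Stability therefore survives small parameter changes, with a margin that is uniform on compact parameter sets. We refer to this as *continuity of the roots*.

## IV. Effects of heterogeneous gains on the decay rate

### A. The limit set by the loop-filter

A clock entrained by a reference has the characteristic equation $\lambda^2+\omega_c\lambda+\omega_c\alpha=0$. Its best decay rate is $\omega_c/2$. Three large classes of networks can do no better.

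**Theorem 1.** *The bound $\rho\le\omega_c/2$ holds in each of the following cases:*

*(a) some clock lies on no directed cycle, with arbitrary gains and delays;*

*(b) all delays vanish, with arbitrary gains and topology;*

*(c) all gains are equal and all delays are equal, with arbitrary topology and weights.*

Exceeding the limit thus requires mutual coupling, delay and heterogeneity together.

### B. Two clocks

Let $\theta=\tau_{12}+\tau_{21}>0$ be the round-trip time. For two clocks in the undamped limit, $\chi$ is the function below with $g=1$. The case $g<1$ will describe a pair inside a larger network.

**Proposition 2.** *Let $m_1=(2\theta/\pi)^2$, $m_2=m_1/9$ and $0<g\le1$. Then*

$$
(1+m_1\lambda^2)(1+m_2\lambda^2)-g\,e^{-\lambda\theta} \tag{3}
$$

*has no zero with $\operatorname{Re}\lambda\ge0$, apart from a simple zero at the origin when $g=1$.*

By continuity of the roots, the gains

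$$
\alpha_1=\frac{\pi^2}{4\omega_c\theta^2},\qquad \alpha_2=9\alpha_1
$$

give $\rho\ge\text{const}/\theta$ for all sufficiently small $\omega_c\theta$. Their advantage over every identical coupling and every entrainment grows at least like $1/(\omega_c\theta)$.

The effect can be pictured as friction produced by echoes. The heavy clock compares its phase perturbation $q(t)$ with the echo returned by the light clock, and $q(t)-q(t-\theta)$ acts like $\theta\dot q$. The light clock receives an inverted echo that lags by three quarters of its period, and this also opposes $\dot q$.

### C. Arbitrary topologies

For positive delays, case (a) of Theorem 1 is the only topological obstruction.

**Theorem 3.** *Let all link delays be positive. Then*

$$
\liminf_{\omega_c\to0}\rho^*(\omega_c)>0
$$

*if and only if every clock lies on a directed cycle. In that case there are masses $m_k$ and a number $\delta>0$ such that $\rho\ge\delta$ for all $0\le\omega_c\le\delta$.*

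In the undamped limit the loop-filter is a pure integrator, and the linear response of a single clock to a reference rings forever. Theorem 3 shows that any strongly connected network of such clocks with positive delays can nevertheless be stabilized by the choice of gains alone.

### D. Large reciprocal networks

The number $\delta$ in Theorem 3 could deteriorate rapidly with $N$. We now control it for *reciprocal* networks, in which $d_kw_{kl}=d_lw_{lk}$ for some numbers $d_k>0$.

Bidirectional networks are reciprocal if $h'_{kl}=h'_{lk}$. This covers in-phase states with symmetric delays. It also covers all states with attractive links for XOR phase detectors, where $w_{kl}=c_{kl}/n_k$. We write $\mu$ for the spectral gap, the smallest positive eigenvalue of $L=I-W(0)$.

**Theorem 4.** *For every $\epsilon\in(0,1]$ there is $\kappa(\epsilon)>0$ with the following property. Suppose that a reciprocal network has $w_{kl}\ge\epsilon$ and $\epsilon\tau\le\tau_{kl}\le\tau$ on every link, where $\tau>0$. Then for every $\omega_c>0$ there are gains with*

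$$
\rho\ge\kappa\,\frac{\mu}{\tau},\qquad \frac{\max_k\alpha_k}{\min_k\alpha_k}\le\frac1\kappa .
$$

The constant depends neither on $N$ nor on $\omega_c$, and the two directions of a link may have different delays. For comparison, consider clocks without a filter. For these, $(\lambda^2+\omega_c\lambda)m_k$ in Eq. (2) is replaced by $\lambda/\alpha_k$.

**Proposition 5.** *Under the assumptions of Theorem 4, suppose also that $\tau_{kl}=\tau_{lk}$ and $\mu\le\epsilon/3$. Then clocks without a filter have $\rho\le2\mu/(\epsilon\tau)$ for all gains.*

For such networks, which include large lattices, it follows that

$$
\rho^*(\omega_c)\ge\tfrac12\kappa\epsilon\,\rho^*(\infty)\qquad\text{for every }\omega_c>0 .
$$

An arbitrarily narrow filter thus costs at most a constant factor in the optimal decay rate.

### E. Filters of higher order

For a filter of order $a$ and time constant $b$, the first term of Eq. (2) has entries $\lambda(1+b\lambda)^a/\alpha_k$. The undamped limit is $b\to\infty$ at fixed $m_k=b^a/\alpha_k$. The following result shows that the first order is special.

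**Proposition 6.** *For integer $a\ge2$ and positive delays, $T(\lambda)=\lambda^{a+1}M+I-W(\lambda)$ has $\rho\le0$ for every topology and all masses.*

## V. Discussion and application

In a hierarchical clock tree, the first-order loop-filter is the only source of damping. In a mutually coupled network, the transmission lines provide a second source. Homogeneous gains with a common delay cannot use it to exceed $\omega_c/2$ in all modes, whereas heterogeneous gains can. This gives flat hierarchies an advantage that no tuning of the gains in a clock tree can reproduce.

The results concern linear stability in the phase model. The gains grow like $1/(\omega_c\tau^2)$ as the filter narrows, and we make no claim about noise or basins of attraction. Our constant $\kappa$ comes from repeated separation of time scales and is far too small to serve as a design value. Its true dependence on the node degrees remains open. It is also open whether heterogeneous delays alone can exceed the limit when all gains are equal.

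## Appendix A: Proof of Theorem 1

The function $\chi$ factorizes over the strongly connected components of the network. In case (a) it has the factor $m_k(\lambda^2+\omega_c\lambda)+1$, whose roots are nonzero and sum to $-\omega_c$.

In case (b), $\chi$ is proportional to $\prod_j(\lambda^2+\omega_c\lambda+\xi_j)$, where the $\xi_j$ are the eigenvalues of $M^{-1}(I-W(0))$. Since $N\ge2$, a full quadratic factor remains after the trivial root is removed.

In case (c), let $m$ and $\tau>0$ be the common mass and delay. Let $\zeta_1=1,\zeta_2,\dots,\zeta_N$ be the eigenvalues of $W(0)$. Its diagonal vanishes, so $\sum_{j\ge2}\zeta_j=-1$. Put $s_0=\omega_c/2$ and $s=\lambda+s_0$. The roots are then the zeros of

$$
F_j(s)=e^{s\tau}(s^2+A)-B\zeta_j,\qquad A=\frac1m-s_0^2,\quad B=\frac{e^{s_0\tau}}m .
$$

Suppose that $\rho>s_0$. Then each of $F_1/(s-s_0),F_2,\dots,F_N$ has no zero in $\operatorname{Re}s\ge0$. Let $F$ be one of these functions. We use the standard Hermite–Biehler argument [13]. The function

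$$
\Theta(s)=e^{s\tau}\,\overline{F(-\bar s)}/F(s)
$$

is analytic and bounded in that half-plane, and has modulus one on the imaginary axis. Hence $|\Theta|\le1$ by the Phragmén–Lindelöf principle. Differentiating $\log|\Theta|$ normal to the axis gives

$$
\operatorname{Re}\frac{F'(i\omega)}{F(i\omega)}\ge\frac\tau2\qquad(\omega\in\mathbb R). \tag{A1}
$$

Since $F_2'/F_2$ is bounded and analytic in the half-plane, its real part is at least $\tau/2$ throughout. If $A\le0$, then $F_2'=e^{s\tau}(\tau s^2+2s+\tau A)$ has a nonnegative zero, which is impossible. So $A=\nu^2$ with $\nu>0$, and

$$
\frac{F_j(i\nu)}{F_j'(i\nu)}=\zeta_jv,\qquad v=\frac{iBe^{-i\nu\tau}}{2\nu}.
$$

By (A1), $\operatorname{Re}(\zeta_jv)>0$ for $j\ge2$. Summing over these $j$ gives $\operatorname{Re}v<0$. This means $\sin\nu\tau<0$, so $\nu\tau>\pi$. But (A1) applied to $F_1/(s-s_0)$ gives

$$
\operatorname{Re}\frac1v\ge\frac\tau2-\frac{s_0}{s_0^2+\nu^2}\ge\frac\tau2-\frac1{2\nu}>0,
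$$

a contradiction. ∎

## Appendix B: Stability in the undamped limit

### 1. Proof of Proposition 2

Let $P$ be the polynomial part of (3). It is real on the imaginary axis, so a zero $i\omega$ of (3) requires $\omega\theta=j\pi$ with integer $j$. There $P=(1-4j^2)(1-4j^2/9)$, which has modulus greater than one for $j\ne0$. The only possible imaginary zero is therefore $\lambda=0$ at $g=1$. It is simple, since the derivative there is $\theta$.

The zeros of $P$ are $\pm i\nu_1$ and $\pm i\nu_2$, with $\nu_1\theta=\pi/2$ and $\nu_2\theta=3\pi/2$. For small $g$, the zero $i\nu_j$ moves by $ge^{-i\nu_j\theta}/P'(i\nu_j)+O(g^2)$. The leading terms are $-9g\nu_1/16$ and $-g\nu_2/16$. Thus (3) has no zeros in $\operatorname{Re}\lambda\ge0$ for small $g$. Continuity of the roots extends this to all $g<1$, and excludes zeros with positive real part at $g=1$. ∎

### 2. Closing one loop

**Lemma B1.** *Let $r$ be analytic in $\operatorname{Re}\lambda>-\delta$ and real on the real axis, with $|r(\lambda)|\le Ce^{-\tau_0\operatorname{Re}\lambda}$ there, where $\delta,\tau_0>0$. Suppose that $0<r(0)\le1$ and $r'(0)<0$. For every $n\ge1$ there are $m_1,\dots,m_n>0$ such that*

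$$
\prod_{k=1}^n(1+m_k\lambda^2)-r(\lambda)
$$

*has no zero with $\operatorname{Re}\lambda\ge0$, apart from a simple zero at the origin when $r(0)=1$.*

*Proof.* We first show that $\operatorname{Im}r(i\omega)$ changes sign infinitely often for $\omega>0$. This is a weak form of the principle that functions with a spectral gap oscillate [14].

The function is not identically zero, because $r'(0)\ne0$. Suppose that it changes sign only at $y_1,\dots,y_J$. For one choice of sign, $f(\lambda)=\pm r(\lambda)\prod_j(\lambda^2+y_j^2)$ then satisfies $\operatorname{Im}f(i\omega)\ge0$ for $\omega>0$. For $t\ge1$,

$$
\frac1{2\pi i}\int_{-i\infty}^{i\infty}\frac{\lambda f(\lambda)\,d\lambda}{(t^2-\lambda^2)^{J+2}}
=-\frac1\pi\int_0^\infty\frac{\omega\operatorname{Im}f(i\omega)\,d\omega}{(t^2+\omega^2)^{J+2}} .
$$

The right side has modulus at least $\text{const}\cdot t^{-2J-4}$. Shifting the contour to $\operatorname{Re}\lambda=t/2$ bounds the left side by $e^{-\tau_0t/2}$ times a polynomial in $t$. This is a contradiction for large $t$.

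We can therefore choose $0<\nu_1<\dots<\nu_{n-1}$ with $(-1)^j\operatorname{Im}r(i\nu_j)<0$. Set $m_j=\nu_j^{-2}$ for $j<n$, set $m_n=1/\eta$, and let $P(\lambda)=\prod_{j<n}(1+m_j\lambda^2)$. The equation for the zeros becomes

$$
(\lambda^2+\eta)P(\lambda)=\eta\,r(\lambda).
$$

As $\eta\to0$, any solutions in $\operatorname{Re}\lambda\ge0$ approach the zeros of $\lambda^2P$.

Near $i\nu_j$ there is exactly one solution. We have $P'(i\nu_j)=i(-1)^{j-1}p_j$ with $p_j>0$, so its real part is

$$
\eta\,\frac{(-1)^j\operatorname{Im}r(i\nu_j)}{\nu_j^2p_j}+O(\eta^2)<0 .
$$

The same holds near $-i\nu_j$ by conjugation.

Near the origin, write $1-r/P=\ell+\lambda G(\lambda)$, where $\ell=1-r(0)\ge0$ and $G(0)=-r'(0)>0$. A nonzero solution satisfies $\lambda/\eta+G(\lambda)+\ell/\lambda=0$. For small $\lambda$ with $\operatorname{Re}\lambda\ge0$, the left side has positive real part, so there is no such solution. The origin is a solution only if $\ell=0$, and it is then simple. ∎

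### 3. Proof of Theorem 3

Necessity is Theorem 1(a). For sufficiency, continuity of the roots reduces the claim to finding masses with $\rho>0$ at $\omega_c=0$.

We treat each strongly connected component $V$ separately. Subscripts denote submatrices, with $T_U=T_{UU}$. By Perron–Frobenius theory, $W_U(0)$ has spectral radius below one for every $U\subseteq V$, with one exception. The exception is the whole of the unique component that has no outside inputs.

Suppose that masses have been chosen on $U\subsetneq V$ such that $\det T_U$ has no zero in $\operatorname{Re}\lambda\ge0$. We start from $U=\emptyset$. Choose an inclusion-minimal set $S\subseteq V\setminus U$ such that $U\cup S$ contains a directed cycle meeting $S$. Such a set exists because every clock lies on a cycle. Then

$$
\det T_{U\cup S}=\det T_U\,\det(\lambda^2M_S+I-R),\qquad R=W_{SS}+W_{SU}T_U^{-1}W_{US}.
$$

The entry $R_{kl}$ vanishes identically unless there is a walk from $k$ to $l$ along nonzero entries of $W$ whose inner vertices, if any, lie in $U$. Since $T_U=I-W_U(\lambda)+O(\lambda^2)$, the Neumann series shows that $R_{kl}(0)$ is the total weight of these walks. Likewise, $-R_{kl}'(0)$ is the sum of their weights times their delays. Both numbers are positive if such a walk exists.

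Consider the directed graph on $S$ formed by the nonzero entries of $R$. It contains a cycle, possibly a loop. By minimality, each of its cycles passes through all of $S$. Any additional edge would create a shorter cycle, so the graph is a single cycle. Hence

$$
\det(\lambda^2M_S+I-R)=\prod_{k\in S}(1+m_k\lambda^2)-r(\lambda),
$$

where $r$ is the product of the entries of $R$ along the cycle.

We have $r(0)>0$, $r'(0)<0$ and

$$
1-r(0)=\frac{\det(I-W_{U\cup S}(0))}{\det(I-W_U(0))}\ge0,
$$

with equality only in the exceptional case above. The matrix $T_U^{-1}$ is analytic and bounded in some half-plane $\operatorname{Re}\lambda>-\delta$, and all delays are positive. So $r$ satisfies the hypotheses of Lemma B1, which supplies the masses on $S$.

Repeating this step exhausts every component. The only root left in $\operatorname{Re}\lambda\ge0$ is one simple root at the origin. ∎

## Appendix C: Proof of Theorem 4

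We rescale time so that $\tau=1$. In this appendix, constants depend only on $\epsilon$. We put $a_{kl}=d_kw_{kl}=a_{lk}$ and use the inner product $\langle x,y\rangle=\sum_kd_k\bar x_ky_k$. Then $L$ is self-adjoint, $0\le L\le2$, and $\|W(\lambda)\|\le e^s$ for $\operatorname{Re}\lambda\ge-s$, $s\ge0$. The graph is connected and its degrees are at most $1/\epsilon$.

Set $D=\lceil20/\epsilon^3\rceil$ and $\gamma_0=\epsilon^3/10$. We call a set of clocks *sparse* if their mutual graph distances are at least $D$. For a matrix $E$ we write $\operatorname{Re}E=(E+E^*)/2$.

### 1. Three lemmas

The first lemma shows that the delays damp a sparse set of heavy clocks.

**Lemma C1.** *Let $U$ and $S$ be disjoint. Suppose that $S$ is sparse and that each clock in $S$ has a neighbor in $U$. If $x$ vanishes outside $U\cup S$ and $Lx=0$ on $U$, then*

$$
\operatorname{Re}\sum_{k,l}a_{kl}\tau_{kl}\bar x_kx_l\ge\gamma_0\|x\|^2 .
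$$

*Proof.* Real and imaginary parts contribute separately, so let $x$ be real. Write $W=W(0)$. We have $W_{SS}=0$ and $L_Ux_U=W_{US}x_S$, and hence

$$
\langle x,Wx\rangle=\|x_U\|^2+\langle L_Ux_U,x_U\rangle\ge\|x_U\|^2 .
$$

Each clock has at most one neighbor in $S$. Therefore

$$
4\|x_U\|^2\ge\|W_{US}x_S\|^2=\sum_{k\in S,\,l\in U}d_kw_{kl}w_{lk}x_k^2\ge\epsilon^2\|x_S\|^2 .
$$

Together these give $\langle x,Wx\rangle\ge\epsilon^2\|x\|^2/5$.

Next we bound the contribution of links on which $x$ changes sign, using a Caccioppoli-type cut-off. Write $x=x^+-x^-$ and $\mathcal N=\sum a_{kl}x_k^+x_l^-$. Let $S^+=\{k\in S:x_k>0\}$ and $\psi_k=\min\{1,\operatorname{dist}(k,S^+)/D\}$, with $\psi=1$ if $S^+$ is empty.

Both $\psi x^+$ and $(1-\psi)x^-$ vanish outside $U$, so both are orthogonal to $Lx$. The first orthogonality gives

$$
\begin{aligned}
\sum a_{kl}\psi_kx_k^+x_l^-&=\sum a_{kl}\psi_kx_k^+(x_l^+-x_k^+)
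\le\tfrac12\sum a_{kl}\psi_k\big[(x_l^+)^2-(x_k^+)^2\big]\\
&=\tfrac12\sum a_{kl}(\psi_l-\psi_k)(x_k^+)^2\le\frac{\|x^+\|^2}{2D}.
\end{aligned}
$$

The second gives $\sum a_{kl}(1-\psi_l)x_k^+x_l^-\le\|x^-\|^2/(2D)$ in the same way. On every link $\psi_k+1-\psi_l\ge1/2$, so adding the two bounds yields $\mathcal N\le\|x\|^2/D$. Finally,

$$
\sum a_{kl}\tau_{kl}x_kx_l\ge\epsilon\langle x,Wx\rangle-2\mathcal N\ge\Big(\frac{\epsilon^3}5-\frac2D\Big)\|x\|^2\ge\gamma_0\|x\|^2 .\qquad∎
$$

**Lemma C2.** *Let $\Lambda\ge0$ be self-adjoint, and let $\operatorname{Re}E\ge\gamma>0$ and $\|E\|\le\Gamma$.*

*(i) Every unit vector $y$ satisfies*

$$
|\langle y,(\Lambda+\lambda E)y\rangle|\ge\gamma\big(\operatorname{Re}\lambda+\gamma\langle y,\Lambda y\rangle/\Gamma^2\big).
$$

*(ii) Suppose that $\Lambda$ has a one-dimensional kernel and that its other eigenvalues are at least $\mu$. If $\lambda\ne0$ and $\Lambda+\lambda E$ is singular, then $\operatorname{Re}\lambda\le-\mu\gamma^3/(2\Gamma^4)$. If $E$ depends analytically on $\lambda$ near $0$, then $\det(\Lambda+\lambda E)$ has a simple zero there.*

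*Proof.* (i) Put $\xi=\langle y,Ey\rangle$ and $\ell=\langle y,\Lambda y\rangle$. The left side equals $|\xi|\,|\lambda+\ell/\xi|$, where $|\xi|\ge\gamma$ and $\operatorname{Re}(1/\xi)\ge\gamma/\Gamma^2$.

(ii) Let the unit vector $v$ span the kernel of $\Lambda$, and let $y=tv+y_\perp$ be a unit null vector of $\Lambda+\lambda E$. Then $\langle v,Ey\rangle=0$, which gives $\gamma|t|\le\Gamma\|y_\perp\|$. Hence $\ell\ge\mu\|y_\perp\|^2\ge\mu\gamma^2/(2\Gamma^2)$, and (i) gives the bound. The derivative of the determinant at $0$ is $\langle v,E(0)v\rangle$ times the product of the positive eigenvalues of $\Lambda$, which is nonzero. ∎

**Lemma C3.** *For $N\ge3$, the clocks can be partitioned into nonempty sets $U_0,S_1,\dots,S_J$, with $J$ bounded by a constant, such that:*

*(i) the subgraph induced on $U_0$ is a disjoint union of linked pairs;*

*(ii) each $S_j$ is sparse, and each of its clocks has a neighbor in $U_{j-1}=U_0\cup S_1\cup\dots\cup S_{j-1}$;*

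*(iii) every clock is within distance $D+8$ of $S_J$.*

*Proof.* Choose a maximal set of centers with mutual distances at least $5$. Give every other clock a parent that is one step closer to this set. This defines a forest of depth at most $4$. Each tree contains the ball of radius $2$ about its center, and hence at least three clocks.

Let $U_0$ consist of the centers and one child of each, so that (i) holds. Each tree contains a childless clock outside $U_0$. Let the last set $S_J$ be a maximal sparse subset of all childless clocks outside $U_0$, so that (iii) holds.

Order the remaining clocks by depth, and split each depth into sparse sets by greedy coloring. The degree bound limits the number of sets to a constant. Every clock outside $U_0$ has its parent in an earlier set, which gives (ii). ∎

### 2. Small cut-off frequencies

For $N=2$, the claim for small $\omega_c$ follows from Proposition 2 and continuity of the roots, since $\theta\in[2\epsilon,2]$. Let $N\ge3$ and take the partition of Lemma C3.

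For $\delta\in(0,1]$, call a set $U$ with assigned masses *$\delta$-stable* if the masses lie in $[\delta,1/\delta]$ and

$$
\|T_U(\lambda)^{-1}\|\le1/\delta\qquad\text{for }\operatorname{Re}\lambda\ge-\delta,\quad0\le\omega_c\le\delta .
$$

**Initial step.** Give each pair $\{k,l\}$ in $U_0$ the masses of Proposition 2. At $\omega_c=0$, its determinant is (3) with $g=w_{kl}w_{lk}$. One of the two clocks has a further neighbor, so $g\in[\epsilon^2,1-\epsilon]$. In an orthonormal basis, the block is determined by $(g,\tau_{kl},\tau_{lk})$, which ranges over a compact set. By continuity of the roots, $U_0$ is $\delta$-stable with a constant $\delta$.

**Adding a sparse set.** Let $U=U_{j-1}$ be $\delta$-stable. Give all clocks in $S=S_j$ the same mass $m\ge1$, and let $\omega_c\le\min\{\delta,1/m\}$. Put $R=W_{SU}T_U^{-1}W_{US}$. The Schur complement of $T_U$ in $T_{U\cup S}$ is

$$
Z(\lambda)=\Lambda+\lambda\,[m\lambda+C(\lambda)],
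$$

where

$$
\Lambda=I-R(0),\qquad C(\lambda)=m\omega_c+\frac{R(0)-R(\lambda)}{\lambda}.
$$

Extend a vector $y$ on $S$ to the vector $x$ that vanishes outside $U\cup S$ and satisfies $Lx=0$ on $U$. Since $T(0)=L$ is self-adjoint, the Schur complement and its derivative at $0$ satisfy

$$
\langle y,\Lambda y\rangle=\langle x,Lx\rangle,\qquad
\langle y,C(0)y\rangle=\omega_c\langle x,Mx\rangle+\sum a_{kl}\tau_{kl}\bar x_kx_l . \tag{C1}
$$

As $R(0)\ge0$, we have $0\le\Lambda\le I$. Lemma C1 gives $\operatorname{Re}C(0)\ge\gamma_0$.

On $\operatorname{Re}\lambda\ge-\delta$ we have $\|R\|\le e^2/\delta$. Cauchy's estimates therefore give constants $\Gamma_0$ and $r_0\le\delta$, both independent of $m$, such that $\|C\|\le\Gamma_0$ on this half-plane and $\operatorname{Re}C(\lambda)\ge\gamma_0/2$ for $|\lambda|\le r_0$.

Now fix the constant $m$ so large that $mr^2-\Gamma_0r\ge2$ for all $r\ge r_0$. In the half-plane $\operatorname{Re}\lambda\ge-\min\{\delta,\gamma_0/(4m)\}$ there are then two regions:

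- For $|\lambda|\ge r_0$, we have $\|Z^{-1}\|\le1$.
- For $|\lambda|\le r_0$, Lemma C2 applies to $E=m\lambda+C(\lambda)$, with $\gamma=\gamma_0/4$ and $\Gamma=mr_0+\Gamma_0$.

**The case $j<J$.** Here $x$ vanishes on $S_J$. Join each clock $k\notin S_J$ to $S_J$ by a path $k=k_0,\dots,k_n$ with $n\le D+8$. Along this path $a_{k_ik_{i+1}}\ge\epsilon^{i+1}d_k$, so

$$
d_k|x_k|^2\le n\epsilon^{-n}\sum_{i<n}a_{k_ik_{i+1}}|x_{k_i}-x_{k_{i+1}}|^2 .
$$

Each link lies on a bounded number of these paths. Summing over $k$ gives $\langle x,Lx\rangle\ge\ell_0\|x\|^2$ with a constant $\ell_0>0$. By (C1), $\Lambda\ge\ell_0$.

Lemma C2(i) now bounds $\|Z^{-1}\|$ by a constant on a half-plane $\operatorname{Re}\lambda\ge-\text{const}$. By block inversion, $U_j$ is $\delta'$-stable with a new constant $\delta'$.

**The case $j=J$.** Here $U\cup S$ is the whole network, and the kernel of $\Lambda$ consists of the constant vectors. By (C1), the extension $y\mapsto x$ preserves the quadratic form, and it does not decrease the norm. The min–max principle shows that all other eigenvalues of $\Lambda$ are at least $\mu$. Lemma C2(ii) and $\mu\le2$ give $\rho\ge\text{const}\cdot\mu$.

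The number of steps is bounded by a constant. This proves the theorem, including the bound on the ratio of the gains, for $\omega_c\le\omega_0$ with a constant $\omega_0\in(0,1/2]$.

### 3. The remaining cut-off frequencies

For $\omega_c>\omega_0$, take identical gains $\alpha=\omega_0/4$. Then $T=P(\lambda)-W(\lambda)$, where

$$
P(\lambda)=1+\frac\lambda\alpha+\frac{\lambda^2}{\alpha\omega_c}=(1+t_1\lambda)(1+t_2\lambda),\qquad t_1\ge t_2>0,\quad t_1+t_2=\frac1\alpha .
$$

If $|\lambda|\ge\omega_0/2$, then $t_1|\lambda|\ge1$. For a sufficiently small constant $s>0$ and $\operatorname{Re}\lambda\ge-s$, it follows that

$$
|P(\lambda)|^2\ge(2-2s/\alpha)(1-2s/\alpha)>e^{2s}\ge\|W(\lambda)\|^2 .
$$

So there is no root in this region.

If $|\lambda|\le\omega_0/2$, write $T=L+\lambda E$ with

$$
E=\frac1\alpha\Big(1+\frac\lambda{\omega_c}\Big)+\frac{W(0)-W(\lambda)}\lambda .
$$

The last term has norm at most $3$. Hence $\operatorname{Re}E\ge1/(2\alpha)-3\ge1$, and $\|E\|$ is bounded by a constant. Lemma C2(ii) completes the proof. ∎

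## Appendix D: Other filter orders

### 1. Proof of Proposition 5

We keep the notation of Appendix C. With symmetric delays, $T(\lambda)$ is self-adjoint for real $\lambda$. Let $s=2\mu/\epsilon\le2/3$. Let $x\ne0$ be a real vector in the span of the two lowest eigenvectors of $L$. Dropping the negative term that contains the gains, we find

$$
\begin{aligned}
\langle x,T(-s)x\rangle&\le\tfrac12\sum a_{kl}e^{s\tau_{kl}}(x_k-x_l)^2-\sum a_{kl}(e^{s\tau_{kl}}-1)x_k^2\\
&\le(e^s\mu-\epsilon s)\|x\|^2<0,
\end{aligned}
$$

because $e^{2/3}<2$. The second smallest eigenvalue of $T(\lambda)$ is thus negative at $\lambda=-s$, while it equals $\mu$ at $\lambda=0$. It vanishes in between, which gives a root in $(-s,0)$. ∎

### 2. Proof of Proposition 6

Put $n=a+1\ge3$ and suppose that $\rho>0$. Restrict $T$ to the component without outside inputs. Weight the inner product by the stationary distribution $(d_k)$ of $W(0)$, so that $\|W(\lambda)\|\le1$ for $\operatorname{Re}\lambda\ge0$.

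The function $f=\operatorname{tr}T^{-1}$ is analytic in the sector $|\arg\lambda|\le3\pi/(2n)$, except for a simple pole at $0$ with residue $1/\sum d_kw_{kl}\tau_{kl}>0$. The sector lies in the closed right half-plane, so $\operatorname{Re}f$ is bounded below near $0$. Also $f\to0$ at infinity.

On the boundary rays $\lambda^n$ is imaginary. There $\operatorname{Re}T\ge0$, and hence $\operatorname{Re}f\ge0$. The extended minimum principle gives $\operatorname{Re}f\ge0$ throughout the sector. But on the ray $\arg\lambda=\pi/n$ we have $f\sim-|\lambda|^{-n}\operatorname{tr}M^{-1}$ as $|\lambda|\to\infty$, a contradiction. ∎
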